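# Exact Sampling from Trained Structured Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exponential family models for structured prediction whose parameters are fitted by MAP estimation. A uniform sampler for the output space is known to give exact samples from such a model at any *given* parameter. We ask whether it also gives exact samples at the *fitted* parameter, which sampling-based training can only approximate. We show that it does, at a cost independent of the size of the training set, even when the training set is replaced by an unknown distribution. Let $\kappa=R^2/\lambda$, where $R$ bounds the features and $\lambda$ is the regularisation parameter. Our predictor reads $O(\kappa^2)$ examples in expectation, and a truncated version attains total variation error $\epsilon$ with at most $O(\kappa^2\ln(1/\epsilon))$ examples. Both bounds are optimal. The predictor evaluates no partition function. It uses polynomially many samples from the model at known parameters, or $e^{2\kappa}\kappa^{O(1)}$ uniform samples, and the exponent $2\kappa$ is also optimal.

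## 1 Introduction

Probabilistic structured predictors are usually run in two phases: a parameter is fitted, and structures are then drawn from the fitted model. For combinatorial output spaces the second phase can often be carried out exactly, while the first is a Monte Carlo approximation. This paper asks whether the two phases together can be made exact.

Let $\mathcal X$ be an input space, $\mathcal Y$ a finite output space, and $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ a feature map with $\|\phi(x,y)\|\le R$. The model is
$$p(y|x,\theta)=\frac{\exp\langle\phi(x,y),\theta\rangle}{Z(\theta|x)},\qquad Z(\theta|x)=\sum_{y\in\mathcal Y}\exp\langle\phi(x,y),\theta\rangle .$$
For a distribution $D$ on $\mathcal X\times\mathcal Y$ and $\lambda>0$, put
$$\hat\theta=\operatorname*{argmin}_\theta\Big[\lambda\|\theta\|^2+\mathbb E_{(x,y)\sim D}\big[\ln Z(\theta|x)-\langle\phi(x,y),\theta\rangle\big]\Big].\tag{1}$$
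If $D$ is uniform on a training set, then $\hat\theta$ is the maximum-a-posteriori (MAP) estimator under a normal prior. If $D$ is the population, it is the estimator obtained from infinitely many examples at the same $\lambda$.

A *predictor* receives a test input $x$, reads independent examples from $D$, and outputs a structure. It is *$\epsilon$-accurate* if the law of its output is within total variation distance $\epsilon$ of $p(\cdot|x,\hat\theta)$, and *exact* if this holds with $\epsilon=0$. The law is taken over all the randomness, including the examples read.

Vembu, Gärtner and Boley (2009) showed that a uniform sampler for $\mathcal Y$ yields exact samples from $p(\cdot|x,\theta)$ in an expected $\exp(2R\|\theta\|)$ steps, and used these samples to approximate the gradient of (1). Stochastic gradient descent then gives an $\epsilon$-accurate predictor at a cost polynomial in $1/\epsilon$.

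Several methods have since been developed to reduce the bias of such procedures. Blanchet and Glynn (2015) and Blanchet et al. (2019) estimate the minimiser of a stochastic convex problem without bias and with finite variance. Asi et al. (2021) give a nearly unbiased estimator with non-asymptotic guarantees. Cui and Liu (2025) reduce the bias of a plug-in sampler to any fixed order. Multilevel estimators are unbounded, however, and their estimates of probabilities can be negative, so one cannot sample from them (cf. Jacob & Thiery, 2015).

Exact simulation from an unknown distribution is the subject of Bernoulli factories (Keane & O'Brien, 1994). Nacu and Peres (2005) proved that analytic functions of the bias of a coin can be simulated with exponential tails. Dughmi et al. (2017) sample exactly from a softmax of unknown means, and Chen et al. (2026) use related ideas for high-accuracy log-concave sampling with stochastic queries. In our problem the target depends on $D$ through an optimisation whose objective cannot be evaluated even on one example. We know of no earlier predictor for (1) that is exact, or that reads $O(\ln(1/\epsilon))$ examples in the worst case.

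### 1.1 Our Contributions

Let $\kappa=R^2/\lambda$. Since $R$ is only an upper bound, we may assume $\kappa\ge1$. Our results are as follows:

- we prove that $\epsilon$-accurate prediction needs $\Omega(\kappa^2\ln(1/\epsilon))$ examples, and that exact prediction needs $\Omega(\kappa^2)$ examples and $e^{2\kappa}$ uniform samples in expectation (Section 2.1);
- we give a learner that reads an expected $O(\kappa^2)$ examples and returns a conditional distribution whose expectation is exactly $p(\cdot|\cdot,\hat\theta)$, together with a bounded unbiased estimator of $\hat\theta$ (Sections 2.2 and 2.3);
- we remove the partition function from this learner and obtain an exact predictor that matches the lower bounds on examples up to constants, and the bound on uniform samples up to a polynomial factor (Section 3);
- we apply the predictor to multi-label classification, label ranking and hierarchical classification (Section 4).

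**Notation:** For real or complex vectors, $\|\cdot\|$ is the $\ell_2$ norm, $|\cdot|$ is the $\ell_1$ norm, and $\langle\cdot,\cdot\rangle$ is bilinear. The probability simplex in $\mathbb R^n$ is $\Delta_n$, with vertices $e_i$. We rescale $\phi$ and $\theta$ so that $R=1$ and $\lambda=1/\kappa$. The loss in (1) then has gradient norm at most 2, so $\|\hat\theta\|\le\kappa$. Real arithmetic, elementary functions, and uniform and beta variates have unit cost.

## 2 Predicting with the MAP Estimator: Lower Bounds and Unbiased Learning

### 2.1 Lower Bounds

The first bound holds even for predictors that know the model completely and have unlimited time.

**Theorem 2.1** *There are constants $c,\epsilon_0>0$ such that, for all $\kappa\ge4$ and $0<\epsilon\le\epsilon_0$, some model with $d=1$ has the following property. Every predictor that reads at most $n$ examples and is $\epsilon$-accurate for all $D$ has $n\ge c\kappa^2\ln(1/\epsilon)$. Consequently, exact prediction requires an expected $\Omega(\kappa^2)$ examples in the worst case.*

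**Proof** At an input $x_0$, let two outputs $y_\pm$ have feature $\pm1$ and all others feature 0. At the test input $x_1$, let half of the outputs have feature 1 and half have feature $-1$. For $s\in[-1,1]$, let $D$ give probability $(1\pm s)/2$ to $(x_0,y_\pm)$.

The optimality condition is $2\lambda\hat\theta=s-\mathbb E_{y\sim p(\cdot|x_0,\hat\theta)}\phi(x_0,y)$. Hence $\hat\theta\to\kappa s/2$ uniformly in $s$ as $|\mathcal Y|\to\infty$. The mean test feature under the fitted model is $\tanh\hat\theta$.

Let $b(s)$ be the mean test feature of the predictor's output. For large $|\mathcal Y|$ we have $|b(s)-\tanh(\kappa s/2)|\le3\epsilon$ on $[-1,1]$. Moreover,
$$b(s)=\sum_{k=0}^n b_k\binom nk\Big(\frac{1+s}2\Big)^k\Big(\frac{1-s}2\Big)^{n-k},\qquad |b_k|\le1,$$
so $|b(s)|\le\big((|1+s|+|1-s|)/2\big)^n\le(1+|s|^2)^{n/2}$ for complex $s$.

The entire function $f(u)=b(2u/\kappa)\cosh u-\sinh u$ therefore satisfies $|f|\le12\epsilon$ on $[-2,2]$ and $|f|\le8e^{8n/\kappa^2}$ on the disc $|u|\le2$. Also $|f(\mathrm i\pi/2)|=1$. Let $\omega\in(0,1)$ be the harmonic measure of $[-2,2]$ at $\mathrm i\pi/2$ in the upper half disc. As $\ln|f|$ is subharmonic,
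$$1\le(12\epsilon)^\omega\big(8e^{8n/\kappa^2}\big)^{1-\omega},$$
which gives the first claim. For the second, an exact predictor that reads at most $\bar n$ examples in expectation becomes $\epsilon_0$-accurate when stopped after $\bar n/\epsilon_0$ examples. □

Call a predictor *black-box* if it can output only structures that it has seen in an example or received from the uniform sampler.

**Theorem 2.2** *For every $\kappa$ and $\gamma<1$, there is an instance with one training example on which every exact black-box predictor draws at least $\gamma e^{2\kappa}$ uniform samples in expectation.*

**Proof** Take $y_0\ne y_1$. For $i\in\{0,1\}$, let $\phi(x_i,y_i)=1$ and $\phi(x_i,y)=-1$ for all other $y$. Train on $(x_0,y_0)$. Then $2\lambda\hat\theta=2(1-p(y_0|x_0,\hat\theta))$, so $\hat\theta\to\kappa$ and $|\mathcal Y|\,p(y_1|x_1,\hat\theta)\to e^{2\kappa}$ as $|\mathcal Y|\to\infty$. A predictor that makes $S$ draws sees $y_1$ with probability at most $\mathbb ES/|\mathcal Y|$. □

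### 2.2 Removing the Bias of a Statistic

To obtain non-negative estimates of very small probabilities, we need a bias correction that is small *relative* to the quantity corrected. We achieve this by computing both from the same examples, with almost the same weights. For $w\in\Delta_n$, let
$$\mathcal N_r(w)=\Big\{v\in\mathbb C^n:\ \sum_iv_i=1,\ |v-w|<r\Big\}.$$

**Definition 2.1** *A* statistic *on a space $\mathcal Z$ is a family of measurable real functions $\psi(w;z)$, for $n\ge1$, $w\in\Delta_n$ and $z\in\mathcal Z^n$, that is unchanged by permuting the pairs $(w_i,z_i)$ or deleting a pair with $w_i=0$. It is* $r$-analytic *if there is an $M$ such that, for all $n,z,w$, the function $\psi(\cdot;z)$ extends from $\Delta_n\cap\mathcal N_r(w)$ to a holomorphic function on $\mathcal N_r(w)$ bounded by $M$.*

Let $z_1,z_2,\dots$ be independent and identically distributed. Write $U_n\psi=\mathbb E\psi(w;z_1,\dots,z_n)$, where $w$ is uniform on $\Delta_n$ and independent of the data. These are the weights of the Bayesian bootstrap (Rubin, 1981). We suppress $z$ from now on.

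For $0<r\le1$, put $n_0=\lceil2000/r^2\rceil$ and $h=1/n_0$. The following procedure REWEIGHT does not look at the data.

1. Draw $N'\ge1$ with $\Pr[N'=n]=h(1+h)^{-n}$. Put $N=\max(n_0,N')$, and draw $w$ uniformly from $\Delta_N$.
2. Draw $k\ge1$ with probability $2^{-k}$. If $N>n_0$, put $a=1+k(n_0+1)/N$. Otherwise put $a=(t/h)^k$, where $t\in[0,h]$ is drawn with density proportional to $(1+t)^{-n_0-1}$.
3. Put $v=w$ and $s=r/(4k)$. For $j=1,\dots,k$, choose $i$ with probability $|v_i|/|v|$, choose $\zeta$ uniformly on the unit circle, and set
$$\omega_j=j(j-1)+\frac{2|v|}{(s\zeta)^2}\frac{v_i}{|v_i|},\qquad\text{then}\qquad v\leftarrow v+s\zeta(e_i-v).$$
4. Return $N$, $w$, $w'=v$ and $\xi=2^ka\,(-h)^k\,\omega_1\cdots\omega_k/(k!)^2$.

Note that $\Pr[N>jn_0]\le2^{-j}$ for all integers $j\ge1$.

**Proposition 2.3** *The output always satisfies $w'\in\mathcal N_r(w)$ and $|\xi|\le1$. If $\psi$ is $r$-analytic and $U_n\psi$ converges, then*
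$$\mathbb E\big[\psi(w)+\xi\,(\psi(w')-\psi(w))\big]=\lim_{n\to\infty}U_n\psi .$$

The proof uses the Wright–Fisher operator
$$\Lambda f(v)=\sum_iv_i\,\partial^2_{e_i-v}f(v)=\sum_{i<j}v_iv_j\,\partial^2_{e_i-e_j}f(v),$$
where $\partial_b^2$ is the second derivative in the fixed direction $b$. The two forms agree because $\sum_iv_i=1$. The second shows that $\Lambda$ maps smooth statistics to statistics. The next lemma is a form of the known duality between $\Lambda$ and Kingman's coalescent (cf. Ethier & Griffiths, 1993).

**Lemma 2.4** *If $f$ is a bounded statistic that is smooth in $w$, then $U_n\Lambda f=n(n-1)(U_{n-1}f-U_nf)$ for $n\ge2$.*

**Proof** Fix $i<j$, the data, and all weights other than $w_i,w_j$. Then $u=w_i/(w_i+w_j)$ is uniform on $[0,1]$. Viewing $f$ as a function of $u$, the $(i,j)$ term of $\Lambda f$ has mean
$$\int_0^1u(1-u)f''(u)\,du=f(0)+f(1)-2\int_0^1f(u)\,du .$$
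In each boundary term, two weights have been merged into one, say $w_1$. The resulting vector has density $(n-1)w_1$ relative to the uniform law on $\Delta_{n-1}$. After averaging over the data, $f$ is symmetric in the weights, so this density can be replaced by its symmetrisation, which is 1. Each pair thus contributes $2(U_{n-1}f-U_nf)$. □

**Proof** (of Proposition 2.3) While $|v|\le2$, each update moves $v$ by at most $3s$. By induction, $|v-w|\le3r/4$ throughout. Hence $|\omega_j|\le65k^2/r^2$, and $k!\ge(k/e)^k$ gives
$$h^k|\omega_1\cdots\omega_k|/(k!)^2\le(65e^2h/r^2)^k\le4^{-k}.\tag{2}$$
As $0\le a\le1+k$, we get $|\xi|\le(1+k)2^{-k}\le1$.

Define $C_0=I$ and
$$C_k=\frac{(-1)^k}{(k!)^2}\prod_{j=1}^k\big(\Lambda+j(j-1)\big).$$
By Cauchy's formula, if $f$ is holomorphic on $\mathcal N_r(w)$, then the conditional mean of $\omega_jf(v+s\zeta(e_i-v))$ given $v$ is $(\Lambda+j(j-1))f(v)$. Applying this $k$ times, and averaging over step 3 only, we obtain
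$$C_k\psi(w)=\frac{(-1)^k}{(k!)^2}\,\mathbb E[\omega_1\cdots\omega_k\,\psi(w')].\tag{3}$$
By (2), $|C_k\psi|\le M(4h)^{-k}$ on every simplex. So $F_t=\sum_{k\ge0}t^kC_k\psi$ and its $t$-derivatives converge uniformly for $0\le t\le h$. The recursion $(k+1)^2C_{k+1}=-(\Lambda+k(k+1))C_k$ gives, term by term,
$$\frac d{dt}\big[t(1+t)\dot F_t\big]=-\Lambda F_t .$$

For $t>0$, put $\tau=1/(1+t)$ and
$$A_t=\sum_{n>n_0}\frac{\tau^n}nU_n,\qquad B_t=t\sum_{n>n_0}\tau^nU_n .$$
Differentiation and Lemma 2.4 give
$$t(1+t)\dot A_t=-B_t,\qquad \dot B_t=\sum_{n>n_0}\big(n\tau^{n+1}-(n-1)\tau^n\big)U_n=A_t\Lambda-n_0\tau^{n_0+1}U_{n_0}.$$
Thus $W(t)=B_tF_t+A_t[t(1+t)\dot F_t]$ satisfies $\dot W(t)=-n_0\tau^{n_0+1}U_{n_0}F_t$.

As $t\to0$, the first term of $W$ tends to $\lim_nU_n\psi$ by Abel summation, and the second is $O(t\ln(1/t))$. Integrating from 0 to $h$ yields
$$\begin{aligned}\lim_nU_n\psi={}&\sum_{n>n_0}h(1+h)^{-n}\sum_{k\ge0}\Big(1+\frac{k(n_0+1)}n\Big)h^kU_nC_k\psi\\&+\int_0^hn_0(1+t)^{-n_0-1}\sum_{k\ge0}t^kU_{n_0}C_k\psi\,dt .\end{aligned}$$
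We have $\int_0^hn_0(1+t)^{-n_0-1}dt=\Pr[N=n_0]$. So the terms with $k=0$ sum to $\mathbb E\psi(w)$, and by (3) the others sum to $\mathbb E[\xi\psi(w')]$. Finally, $C_k$ annihilates constants for $k\ge1$. Hence $\mathbb E[\xi\,|\,N,w]=0$, and so $\mathbb E[\xi\psi(w)]=0$. □

### 2.3 Removing the Bias of the MAP Estimator

REWEIGHT uses about $r^{-2}$ examples. To match Theorem 2.1, we must show that the fitted model is analytic with $r$ of order $1/\kappa$. We do so for a class of losses large enough for Section 3.

For $\beta\ge1$, a *$\beta$-loss* is a function
$$\ell(\theta)=\frac1\beta\ln\sum_jc_je^{\beta\langle\phi_j,\theta\rangle}-\langle\phi_*,\theta\rangle,$$
with finitely or countably many summable weights $c_j>0$ and real vectors $\phi_j,\phi_*$ of norm at most 1. Its *softmax* is
$$q_j(\theta)=\frac{c_je^{\beta\langle\phi_j,\theta\rangle}}{\sum_lc_le^{\beta\langle\phi_l,\theta\rangle}},$$
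and $\nabla\ell=\sum_jq_j\phi_j-\phi_*$. We also use these last two formulas for complex $\theta$. Given $\beta$-losses $\ell_1,\dots,\ell_n$ and $w\in\Delta_n$, put
$$\theta(w)=\operatorname*{argmin}_\theta\Big[\lambda\|\theta\|^2+\sum_iw_i\ell_i(\theta)\Big],\qquad g(\theta,v)=2\lambda\theta+\sum_iv_i\nabla\ell_i(\theta).$$
As before, $\|\theta(w)\|\le\kappa$.

**Proposition 2.5** *Let $r=\lambda/(200\beta)$ and $K=\{\theta\in\mathbb C^d:\|\theta-\theta(w)\|\le1/(20\beta)\}$. The map $\theta(\cdot)$ extends holomorphically to $\mathcal N_r(w)$, and for every $w'\in\mathcal N_r(w)$:*

*(a) $\|\theta(w')-\theta(w)\|\le1/(100\beta)$;*

*(b) $\|\theta-\theta(w')\|\le\kappa\|g(\theta,w')\|$ for all $\theta\in K$;*

*(c) with $\gamma=\lambda/(16\beta^2)$, the iteration $\theta\leftarrow\theta-\gamma g(\theta,w')$, started within $1/(40\beta)$ of $\theta(w)$, stays in $K$ and converges to $\theta(w')$ at rate $1-\gamma\lambda$.*

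The proposition rests on the fact that convexity persists in a complex ball whose radius does not depend on $\lambda$. This is a complex counterpart of the generalised self-concordance of Bach (2010).

**Lemma 2.6** *Let $\ell$ be a $\beta$-loss, let $\theta^\circ$ be real, and let $\|\theta-\theta^\circ\|\le1/(20\beta)$. Then*
$$|q_j(\theta)/q_j(\theta^\circ)-1|\le1/9\quad\text{for all }j.\tag{4}$$
*Moreover, $\|\nabla^2\ell(\theta)\|\le9\beta/8$, and $\operatorname{Re}\,a^*\nabla^2\ell(\theta)a\ge0$ for all $a\in\mathbb C^d$.*

**Proof** Let $\mathbb E^\circ$ denote the average over $j\sim q(\theta^\circ)$. The ratio in (4) is $\chi_j=f_j/\mathbb E^\circ f$, where $f_j=e^{\beta\langle\phi_j,\theta-\theta^\circ\rangle}$. Hence $|\chi_j-1|\le2(e^{1/20}-1)/(2-e^{1/20})<1/9$.

Put $u_j=\phi_j-\mathbb E^\circ\phi$ and $H=\beta\,\mathbb E^\circ uu^\top$, so that $0\preceq H\preceq\beta I$. Then
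$$\nabla^2\ell(\theta)-H=\beta\,\mathbb E^\circ[(\chi-1)uu^\top]-\beta\,\mathbb E^\circ[(\chi-1)u]\,\mathbb E^\circ[(\chi-1)u]^\top .$$
By Cauchy–Schwarz and $1/9+1/81<1/8$, we have $|a^*(\nabla^2\ell(\theta)-H)b|\le\frac18\sqrt{(a^*Ha)(b^*Hb)}$ for all $a,b\in\mathbb C^d$. Both remaining claims follow. □

**Proof** (of Proposition 2.5) Write $w'=w+(w'-w)$. By Lemma 2.6, the Jacobian $A$ of $g(\cdot,w')$ satisfies, on $K$,
$$\operatorname{Re}\,a^*Aa\ge(2\lambda-9\beta r/8)\|a\|^2\ge\tfrac32\lambda\|a\|^2,\qquad\|A\|\le4\beta .$$
Therefore $\|I-\gamma A\|^2\le1-3\gamma\lambda+16\gamma^2\beta^2\le(1-\gamma\lambda)^2$. The iteration map is thus $(1-\gamma\lambda)$-Lipschitz on the convex set $K$.

Since $\|g(\theta(w),w')\|\le2r$, the iterates from $\theta(w)$ travel a total distance of at most $2r/\lambda=1/(100\beta)$. They are holomorphic in $w'$ and converge uniformly to a zero of $g(\cdot,w')$. For $w'\in\Delta_n$ this zero is real, and hence is the minimiser. This gives the extension and (a).

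Part (b) follows from $\|\theta-\theta(w')\|\le\gamma\|g(\theta,w')\|+(1-\gamma\lambda)\|\theta-\theta(w')\|$. For (c), the distance to $\theta(w')$ decreases as long as the iterates stay in $K$, and they do stay because $1/40+2/100<1/20$. □

The losses in (1) are 1-losses, with softmax $p(\cdot|x,\theta)$. Run REWEIGHT with $r=\lambda/200$, read $N$ examples, and use their losses to define
$$\begin{aligned}\tilde\theta&=\theta(w)+\operatorname{Re}\big[\xi\,(\theta(w')-\theta(w))\big],\\ \tilde p(y|x)&=p(y|x,\theta(w))+\operatorname{Re}\big[\xi\,\big(p(y|x,\theta(w'))-p(y|x,\theta(w))\big)\big].\end{aligned}$$

**Theorem 2.7** *We have $\mathbb EN=O(\kappa^2)$. In every run, $\tilde p(\cdot|x)$ is a probability distribution for all $x$, and $\|\tilde\theta\|\le\kappa+1/100$. Furthermore,*
$$\mathbb E\tilde\theta=\hat\theta,\qquad\mathbb E\tilde p(y|x)=p(y|x,\hat\theta)\quad\text{for all }x,y .$$

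**Proof** The values $\tilde p(y|x)$ sum to 1, and by (4) they are at least $\frac89p(y|x,\theta(w))$. The bound on $\tilde\theta$ follows from Proposition 2.5(a). By Proposition 2.5 and (4), the coordinates of $\theta(w)$ and the numbers $p(y|x,\theta(w))$ are $r$-analytic statistics. Lemma B.1 shows that $\theta(w)\to\hat\theta$ in probability as the sample size grows. Now take real parts in Proposition 2.3. □

Asi et al. (2021) ask for a nearly unbiased estimator of the optimum that is bounded with high probability. For objectives of the form (1), $\tilde\theta$ is exactly unbiased and always bounded. Their question also covers non-smooth objectives, which we do not treat.

## 3 Sampling Techniques

The learner of Theorem 2.7 evaluates partition functions. We now replace these evaluations by calls to a *model sampler*, which takes $x$ and an explicit real $\theta$ with $\|\theta\|\le\kappa$ and returns a draw from $p(\cdot|x,\theta)$. A uniform sampler implements one call with at most $e^{2\kappa}$ expected draws. One can use the chain of Vembu et al. (2009), or accept a uniform $y$ with probability $e^{\langle\phi(x,y),\theta\rangle-\kappa}$.

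The aim is to replace $\ln Z(\theta|x)$ by a random function that is convex and has an unbiased gradient at every $\theta$. The logarithm of an importance sampling estimate is convex, but its gradient is biased. Heavy-tailed random weights remove the bias.

Fix an integer $\beta\ge5$ and a reference parameter $\theta_0$, and put $\alpha=1/\beta$. A *cascade at $x$* consists of independent draws $y_1,y_2,\ldots\sim p(\cdot|x,\theta_0)$ and, independently, weights
$$P_j=V_j\prod_{l<j}(1-V_l),\qquad V_j\sim\mathrm{Beta}(1-\alpha,j\alpha)\ \text{independent}.$$
With a label $y$, it defines the $\beta$-loss
$$\ell(\theta)=\frac1\beta\ln\sum_{j\ge1}P_je^{\beta\langle\phi(x,y_j),\theta-\theta_0\rangle}-\langle\phi(x,y),\theta\rangle ,\tag{5}$$
whose softmax does not depend on the label.

The next lemma is an instance of an invariance property from spin glass theory (Ruelle, 1987; Bolthausen & Sznitman, 1998). Its limit as $\beta\to\infty$ is the Gumbel process construction of Maddison et al. (2014).

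**Lemma 3.1** *For every real $\theta$ and $y'\in\mathcal Y$, we have $\mathbb E\sum_{j:y_j=y'}q_j(\theta)=p(y'|x,\theta)$. In particular, $\mathbb E\nabla\ell(\theta)=\nabla\ln Z(\theta|x)-\phi(x,y)$.*

**Proof** By Perman et al. (1992), $(P_j)$ has the law of the normalised points, in size-biased order, of a Poisson process with intensity $\alpha s^{-1-\alpha}ds$ on $(0,\infty)$. The order is immaterial here because the marks $y_j$ are independent of the weights and identically distributed.

Let $S_{y'}$ be the sum of the points marked $y'$, multiplied by $e^{\beta\langle\phi(x,y'),\theta-\theta_0\rangle}$. These variables are independent, and $\mathbb Ee^{-uS_{y'}}=e^{-c_{y'}u^\alpha}$, where
$$c_{y'}=\Gamma(1-\alpha)\,p(y'|x,\theta_0)\,e^{\langle\phi(x,y'),\theta-\theta_0\rangle}\ \propto\ p(y'|x,\theta).$$
With $S=\sum_{y'}S_{y'}$ and $c=\sum_{y'}c_{y'}$, the required expectation is
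$$\mathbb E\frac{S_{y'}}S=\int_0^\infty\mathbb E[S_{y'}e^{-uS}]\,du=\int_0^\infty\alpha c_{y'}u^{\alpha-1}e^{-cu^\alpha}du=\frac{c_{y'}}c.\qquad\square$$

Consider the following predictor EXACT for a test input $x$.

1. Obtain $\theta_0$ by $\lceil4\kappa^2\rceil$ steps of stochastic gradient descent on (1), as in Appendix B.
2. Obtain $(N,w,w',\xi)$ from REWEIGHT with $r=\lambda/(200\beta)$.
3. Read $N$ fresh examples and attach an independent cascade to each. Their losses (5) define $\theta(w)$ and $\theta(w')$.
4. Take one more cascade, at $x$, with softmax $q$ and structures $y_j$. Output $y_j$ with probability
$$\tilde q_j=q_j(\theta(w))+\operatorname{Re}\big[\xi\,\big(q_j(\theta(w'))-q_j(\theta(w))\big)\big].\tag{6}$$

The cascades are infinite, but a finite part of them determines the output. Appendix A reveals them gradually and stops once the output is certain. Our main result is the following.

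**Theorem 3.2** *Fix $\delta\in(0,1)$ and let $\beta=\max(5,\lceil2+2/\delta\rceil)$. For every model, every $D$ and every $x$, the output of* EXACT *has law $p(\cdot|x,\hat\theta)$. With constants depending only on $\delta$:*

*(i) it reads more than $Cj\kappa^2$ examples with probability at most $2^{-j}$, for every integer $j\ge1$;*

*(ii) it makes an expected $O(\kappa^{2+\delta})$ calls to the model sampler, and so can be run with an expected $O(\kappa^{2+\delta}e^{2\kappa})$ uniform samples;*

*(iii) apart from sampling and evaluating features, it performs an expected $O(d\kappa^5)$ operations.*

**Proof** By (4) and Proposition 2.5(a), $\tilde q$ is a probability vector. Condition on $\theta_0$ and on the test cascade. The losses of step 3 are then independent and identically distributed. By Lemma 3.1 and the optimality of $\hat\theta$, their expected gradient at $\hat\theta$ is $-2\lambda\hat\theta$.

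Fix $y\in\mathcal Y$. The statistic $\psi(w)=\sum_{j:y_j=y}q_j(\theta(w))$ is $r$-analytic by Proposition 2.5 and (4). Lemma B.1 gives $U_n\psi\to\sum_{j:y_j=y}q_j(\hat\theta)$. By Proposition 2.3, this limit is the conditional probability of outputting $y$. Its average over the test cascade is $p(y|x,\hat\theta)$, again by Lemma 3.1.

The number of examples is $\lceil4\kappa^2\rceil+N$, and $n_0=O(\kappa^2)$, which proves (i). Parts (ii) and (iii) follow from Theorem A.1. □

Exactness holds for any $\theta_0$. Step 1 affects only the running time, so its accuracy never has to be certified. Stopping the predictor when $N$ is too large gives the following consequence of Theorems 2.1 and 3.2.

**Corollary 3.3** *For $\kappa\ge4$ and sufficiently small $\epsilon$, the optimal worst-case number of examples for $\epsilon$-accurate prediction is $\Theta(\kappa^2\ln(1/\epsilon))$. The optimal expected number for exact prediction is $\Theta(\kappa^2)$.*

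The theorem concerns the law of one prediction and does not recover $\hat\theta$. Independent predictions require independent runs. For a stored training set, each run draws its own examples with replacement. We have not optimised the constants, which are large.

## 4 Application Settings

We return to the three output spaces of Vembu et al. (2009). Each has an efficient uniform sampler. For arbitrary efficiently computable features, Theorem 3.2 therefore gives exact prediction in expected polynomial time when $\kappa$ is logarithmic in the number of labels. With an efficient model sampler, $\kappa$ may be polynomial.

**Vertices of a hypercube:** In multi-label classification, fair coins give uniform samples, so features may involve interactions of any order. If the score $\langle\phi(x,y),\theta\rangle$ is additive over labels, biased coins give a model sampler.

**Permutations:** In label ranking, a random shuffle gives uniform samples. With one feature for each label and position, $Z(\theta|x)$ is a permanent, so the objective (1) involves a #P-hard quantity for every example. For constant $\kappa$, EXACT nevertheless samples at the exact minimiser using a constant expected number of examples and shuffles.

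**Subtrees of a tree:** In hierarchical classification, suppose that the score of a rooted subtree $y$ is $\sum_{v\in y}a_v$. Compute $f(v)=1+e^{a_v}\prod_cf(c)$ from the leaves upwards, with $c$ ranging over the children of $v$. Then descend from the root, keeping each child $v$ of a kept vertex with probability $1-1/f(v)$. This is a linear-time model sampler. Setting $a=0$ gives the uniform sampler needed for general features.

## 5 Conclusions and Future Work

We have shown that the optimisation error of a sampling-based structured predictor can be removed entirely from the law of its predictions. The number of examples needed is $\Theta(R^4/\lambda^2)$ in the worst case, and the upper bound does not depend on the dimension, the output space or the training set. The construction combines a complex reweighting of one random sample with a convex surrogate for the log partition function whose gradient is unbiased.

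A factor $\kappa^{2+\delta}$ remains between our bounds on uniform samples, and we have not determined the optimal number of model sampler calls. It would also be interesting to treat non-smooth regularisers such as the $\ell_1$ norm, for which the fitted parameter is no longer analytic in the weights.

## A Running EXACT with Truncated Cascades

Let $u$ be uniform on $[0,1]$, and let $Q_j=\sum_{l\le j}\tilde q_l$. We must find the $j$ with $Q_{j-1}<u\le Q_j$. As in the series method of Devroye (1986), we refine certified approximations until the comparison is decided.

At stage $J=1,2,4,\dots$, reveal the first $J$ terms of all $N+1$ cascades. Let $\rho_J$ be the largest of their unrevealed masses $\prod_{j\le J}(1-V_j)$. The truncated losses are again $\beta$-losses. Write $g^J$ for their gradient map and $q^J$ for a truncated softmax, padded with zeros.

By gradient descent from 0, find a real $\theta_J$ with $\|g^J(\theta_J,w)\|\le rJ^{1-\beta}$. It lies within $1/(400\beta)$ of the truncated minimiser. Starting there, use Proposition 2.5(c) to find $\theta'_J$ with $\|g^J(\theta'_J,w')\|\le rJ^{1-\beta}$. Both computations take $O(\kappa^2\ln(2\kappa J))$ iterations of cost $O(NJd)$. Parts (a) and (b) of that proposition give
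$$\|\theta'_J-\theta_J\|\le\Big(\frac1{200}+\frac1{100}+\frac1{400}\Big)\frac1\beta\le\frac1{50\beta}.$$

Define $\tilde q^J$ by (6), using $q^J(\theta_J)$ and $q^J(\theta'_J)$. By (4) it is a probability vector. Let $0=Q^J_0\le\dots\le Q^J_J=1$ be its partial sums, and compute
$$\varepsilon_J=J^{1-\beta}+\rho_Je^{2\beta\|\theta_J-\theta_0\|},\qquad E_J=100\beta\kappa\varepsilon_J .$$
If $Q^J_{j-1}+E_J<u<Q^J_j-E_J$ for some $j\le J$, output $y_j$. Otherwise go to the next stage.

**Theorem A.1** *This procedure terminates almost surely and outputs the structure specified by $u$ and (6). Its expected number of model sampler calls is $O(\kappa^{2+\delta})$, and its expected number of operations is $O(d\kappa^5)$.*

**Proof** *Correctness.* It suffices to show that $|Q^J_j-Q_j|\le E_J$. This is trivial if $E_J\ge1$, so assume $\beta\kappa\varepsilon_J<1/100$. For any of the cascades and any real $\theta$,
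$$\sum_{j>J}q_j(\theta)\le\rho_Je^{2\beta\|\theta-\theta_0\|}.\tag{7}$$
Also $q_j=q^J_j\,(1-\sum_{l>J}q_l)$ for $j\le J$. Together with (4), this gives
$$|q^J-q|\le\Big(1+\frac{10}9\Big)\frac{10}9\,\varepsilon_J\le3\varepsilon_J$$
at both $\theta_J$ and $\theta'_J$. Hence $\|g(\theta_J,w)\|$ and $\|g(\theta'_J,w')\|$ are at most $4\varepsilon_J$.

Strong convexity now gives $\|\theta_J-\theta(w)\|\le2\kappa\varepsilon_J\le1/(50\beta)$. So $\theta'_J\in K$, and Proposition 2.5(b) gives $\|\theta'_J-\theta(w')\|\le4\kappa\varepsilon_J$.

Since $\nabla q_j=\beta q_j(\phi_j-\sum_lq_l\phi_l)$, inequality (4) shows that $q$ is $3\beta$-Lipschitz from $K$ to $\ell_1$. Therefore
$$|q^J(\theta_J)-q(\theta(w))|\le9\beta\kappa\varepsilon_J,\qquad|q^J(\theta'_J)-q(\theta(w'))|\le15\beta\kappa\varepsilon_J .$$
As $|\xi|\le1$, we conclude that $|\tilde q^J-\tilde q|\le33\beta\kappa\varepsilon_J\le E_J$.

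*Running time.* Regard the cascades as drawn in advance. Given everything except $u$, the test at stage $J$ fails with probability at most $2JE_J$. Put
$$\varepsilon^*_J=J^{1-\beta}+\rho_Je^{2\beta\|\theta(w)-\theta_0\|}.$$
Applying (7) at $\theta(w)$ gives $\|g^J(\theta(w),w)\|\le2\varepsilon_J^*$. Strong convexity of the truncated objective then gives $\|\theta_J-\theta(w)\|\le2\kappa\varepsilon^*_J$.

If $\beta\kappa\varepsilon^*_J\le1/4$, it follows that $\varepsilon_J\le e\,\varepsilon^*_J$, and the failure probability is at most $600\beta\kappa J\varepsilon^*_J$. Otherwise this last bound exceeds 1 and holds trivially.

The unrevealed mass of one cascade has second moment
$$\prod_{j\le J}\frac{j(j+\beta)}{(j+\beta-1)(j+2\beta-1)}=O(J^{2-2\beta}),$$
so $\mathbb E[\rho_J^2\,|\,N]=O(NJ^{2-2\beta})$. Next, $N$ is independent of $\theta_0$ and at least $128\beta^2\kappa^2$. Lemma B.1, applied conditionally on $\theta_0$, and Lemma B.2 give
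$$\mathbb E\big[e^{4\beta\|\theta(w)-\theta_0\|}\,\big|\,N\big]\le12\,\mathbb Ee^{4\beta\|\theta_0-\hat\theta\|}\le12e^{2+4\beta^2}.$$
By Cauchy–Schwarz, $\mathbb E[\varepsilon^*_J\,|\,N]=O(\sqrt NJ^{1-\beta})$. As $\kappa\le\sqrt N$, the last stage $J^*$ satisfies
$$\Pr[J^*>J\,|\,N]=O(NJ^{2-\beta}).$$

Summing over stages gives $\mathbb E[J^*|N]=O(N^{1/(\beta-2)})$ and $\mathbb E[J^*\ln(2\kappa J^*)\,|\,N]=O(N^{1/(\beta-2)}\ln N)$. The procedure makes $(N+1)J^*$ calls and performs $O(d\kappa^2NJ^*\ln(2\kappa J^*))$ operations. Since $N/n_0$ has an exponential tail, $n_0=O(\kappa^2)$ and $2/(\beta-2)\le\delta<1$, both bounds follow. □

## B Bounds on the Distance to the MAP Estimator

**Lemma B.1** *Let $\ell_1,\dots,\ell_n$ be independent $\beta$-losses with $\mathbb E\nabla\ell_i(\hat\theta)=-2\lambda\hat\theta$, and let $w$ be uniform on $\Delta_n$ and independent of them. If $c>0$ and $n\ge8c^2\kappa^2$, then $\mathbb Ee^{c\|\theta(w)-\hat\theta\|}\le12$. In particular, $\theta(w)\to\hat\theta$ in probability as $n\to\infty$.*

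**Proof** The vectors $X_i=\nabla\ell_i(\hat\theta)+2\lambda\hat\theta$ are centred and have norm at most 4. Put $S=\sum_iw_iX_i$. Strong convexity gives $\|\theta(w)-\hat\theta\|\le\kappa\|S\|/2$.

By Pinelis (1994, Theorem 3.5), a sum of independent centred Euclidean vectors with norms at most $b_i$ has norm at least $t$ with probability at most $2e^{-t^2/(2b^2)}$, where $b^2=\sum_ib_i^2$. Given $w$, take $b^2=16\|w\|^2$. Integrating the tail gives $\mathbb E[e^{\|S\|^2/(4b^2)}|w]\le3$. Since $c\kappa\|S\|/2\le\|S\|^2/(4b^2)+c^2\kappa^2b^2/4$, we get
$$\mathbb Ee^{c\|\theta(w)-\hat\theta\|}\le3\,\mathbb Ee^{a\|w\|^2},\qquad a=4c^2\kappa^2\le n/2 .$$
By Jensen's inequality, $\mathbb E\|w\|^{2k}\le\mathbb E\sum_iw_i^{k+1}\le(k+1)!/n^k$. Hence $\mathbb Ee^{a\|w\|^2}\le(1-a/n)^{-2}\le4$. □

Step 1 of EXACT starts at $\theta^{(1)}=0$. At time $t$, it reads an example $(x_t,y_t)$, draws $y'_t\sim p(\cdot|x_t,\theta^{(t)})$, and sets
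$$\theta^{(t+1)}=\theta^{(t)}-\frac\kappa{2t}G_t,\qquad G_t=2\lambda\theta^{(t)}+\phi(x_t,y'_t)-\phi(x_t,y_t).$$
It returns $\theta_0=\theta^{(T+1)}$, where $T=\lceil4\kappa^2\rceil$. By induction, $\|\theta^{(t)}\|\le\kappa$ and $\|G_t\|\le4$. Tail bounds of the following kind are known (Harvey et al., 2019), and we include a short proof.

**Lemma B.2** $\mathbb Ee^{\|\theta_0-\hat\theta\|^2}\le e^2$.

**Proof** Put $v_t=(\theta^{(t)}-\hat\theta)/\kappa$. The conditional mean of $G_t$ is the gradient of (1), so strong convexity gives
$$\|v_{t+1}\|^2\le(1-2/t)\|v_t\|^2+M_t/t+4/t^2,$$
where $M_t$ is conditionally centred and lies in an interval of length $4\|v_t\|$. By Hoeffding's lemma, the conditional mean of $e^{M_t/4}$ is at most $e^{\|v_t\|^2/8}$.

Let $L_t=\ln\mathbb Ee^{(t-1)\|v_t\|^2/4}$. For $t\ge2$, Jensen's inequality gives
$$L_{t+1}\le\frac1t+\frac{t-3/2}{t-1}L_t .$$
As $L_2\le1$, induction shows that $L_t\le2$ for all $t\ge2$. Taking $t=T+1$ proves the lemma. □

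## References

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.

Blanchet, J. H., & Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Blanchet, J. H., Glynn, P. W., & Pei, Y. (2019). Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

Bolthausen, E., & Sznitman, A.-S. (1998). On Ruelle's probability cascades and an abstract cavity method. *Communications in Mathematical Physics*, 197.

Chen, F., Chewi, S., Daskalakis, C., & Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

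Cui, H., & Liu, J. (2025). A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

Devroye, L. (1986). *Non-uniform random variate generation*. Springer.

Dughmi, S., Hartline, J., Kleinberg, R., & Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

Ethier, S. N., & Griffiths, R. C. (1993). The transition function of a Fleming–Viot process. *Annals of Probability*, 21.

Harvey, N. J. A., Liaw, C., Plan, Y., & Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.

Jacob, P. E., & Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics*, 43.

Keane, M. S., & O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4.

Maddison, C. J., Tarlow, D., & Minka, T. (2014). A* sampling. *NIPS*.

Nacu, Ş., & Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.

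Perman, M., Pitman, J., & Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probability Theory and Related Fields*, 92.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

Rubin, D. B. (1981). The Bayesian bootstrap. *Annals of Statistics*, 9.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108.

Vembu, S., Gärtner, T., & Boley, M. (2009). Probabilistic structured predictors. *UAI*. arXiv:1205.2610.
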